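# Approximate Exchangeability and Process Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separate the past and the future of a stationary process by a lag of $k$ steps, and let $\eta(k)$ be the Hellinger distance by which their joint law moves when the lag grows by one. The process is exchangeable exactly when $\eta\equiv0$. We determine how far this symmetry can be relaxed. If $\sum_k k\,\eta(k)^2<\infty$, the process is a mixture of absolutely regular ($\beta$-mixing) processes, and a common bound of this kind gives distribution-free predictive PAC learning of every VC class. Conversely, below every non-increasing sequence for which the series diverges lie the coefficients $\eta$ of an ergodic binary process with $\beta\equiv1$. Under a mild regularity condition on the sequence, learning breaks down at the same point. Sufficiency comes from an inequality for arbitrary Markov chains: if the Hellinger increments of the marginal laws satisfy the same series condition, the chain converges in total variation.

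## 1 Introduction

De Finetti's theorem turns a symmetry into a decomposition, and a decomposition is what a learner confined to one sample path needs. Shalizi and Kontorovich [1] made the second point precise: once risks are conditioned on the invariant $\sigma$-field, a mixture is as learnable as its components. Bounds for IID data therefore hold for exchangeable data, and bounds for absolutely regular processes [2] hold for their mixtures, which [1] calls MARs. The question of how to recognize such mixtures is also raised there. The usual coefficient $\beta(k)$ cannot do it, since it equals 1 for every continuous mixture of ergodic processes.

We ask how much symmetry can be given up before the decomposition, and learnability with it, is lost. By Ryll-Nardzewski's theorem [3, 4], a stationary sequence is a mixture of IID sequences as soon as an unobserved time step can be inserted between past and future without changing their joint law. Suppose instead that inserting a step at lag $k$ changes the law by $\eta(k)$. How fast must $\eta(k)$ decay?

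The triangle inequality shows that $\sum_k\eta(k)<\infty$ forces a MAR, and we know of no better general condition in the literature. Zero–two laws [5, 6] concern whether such increments tend to zero. Berbee's theorem [7] gives absolute regularity up to a period, but assumes ergodicity and $\beta(k)<1$ for some $k$. Rigidity at the rate $1/k$ is known for differences of powers in *operator* norm [8], which requires control of every initial state at once. Barber and Pananjady [9] use a related coefficient, also based on deleting time steps, to study conformal prediction. The series that turns out to matter has closer relatives in the theory of Gaussian processes [10, ch. IV] and in square-function estimates for Markov operators and ergodic averages [11, 12]. Those estimates are taken with respect to an invariant measure. Our argument has to work without one.

**Main results.** The exact condition is

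$$\sum_{k\ge1}k\,\eta(k)^2<\infty .$$

Sufficiency follows from a convergence theorem for Markov chains (Theorem 1), which also bounds the average mixing rate of the components (Corollary 1). Theorem 2 shows that the condition cannot be weakened, either for ergodic binary processes or when Hellinger distance is replaced by a uniform bound on likelihood ratios. It also shows that the bound on the mixing rate is optimal up to constants. Corollary 2 and Theorem 3 locate the same threshold for predictive PAC learning. For costs of order $k^{-1}(\log k)^{-\gamma}$, the triangle inequality requires $\gamma>1$, while the true condition is $\gamma>1/2$.

**Notation.** Processes are two-sided and stationary, with values in a standard Borel space, and $X_i^j=(X_i,\dots,X_j)$. The ergodic decomposition of a law $\rho$ is $\rho=\int\mu\,d\pi(\mu)$ [13]. We write $Pf=\int f\,dP$ and

$$\|P-Q\|=\sup_{|f|\le1/2}|Pf-Qf|,\qquad H(P,Q)^2=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2 .$$

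Both are metrics, and neither increases when a common Markov kernel is applied. On a sequence space, each is the limit of its values on finite windows. We have $\|P-Q\|\le H(P,Q)$, and $H^2$ is at most the relative entropy, which is at most the $\chi^2$ divergence. The letters $c,C$ denote positive absolute constants.

## 2 Gap Laws

**Definition 1.** For $k\ge1$, the *gap law* $Q_k$ is the law of the pair of one-sided sequences $(X_{-\infty}^0,X_k^\infty)$. The *insertion cost* at lag $k$ is $\eta(k)=H(Q_k,Q_{k+1})$.

All the gap laws live on one space, and $Q_{k+1}$ is the image of $Q_k$ under the map that drops the first coordinate of the future. In particular, $\eta$ is non-increasing. Ryll-Nardzewski's theorem says that $\eta(1)=0$ exactly for mixtures of IID sequences.

Let $\mu^-$ and $\mu^+$ be the laws of the past and the future under $\mu$. Then $\beta_\mu(k)$ is the total variation distance between the $k$th gap law of $\mu$ and $\mu^-\otimes\mu^+$, and $\mu$ is absolutely regular if $\beta_\mu(k)\to0$. Absolutely regular processes are ergodic, so $\rho$ is a MAR precisely when almost all its ergodic components are absolutely regular. Put

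$$\bar\beta(k)=\int\beta_\mu(k)\,d\pi(\mu),\qquad Q_\infty=\int\mu^-\otimes\mu^+\,d\pi(\mu).$$

The following observation is elementary.

**Proposition 1.** *We have $\|Q_k-Q_\infty\|=\bar\beta(k)$. The process is a MAR if and only if its gap laws converge in total variation, and the limit is then $Q_\infty$.*

*Proof:* By the ergodic theorem, run backwards in time on a countable generating family of sets, the past determines the component $\mu$. The measures $Q_k$ and $Q_\infty$ give the past the same law. Conditionally on the past, they give the future the laws $\mu(X_k^\infty\in\cdot\mid X_{-\infty}^0)$ and $\mu^+$. Averaging the distance between these proves the identity.

Each $\beta_\mu$ is non-increasing and bounded, so $\bar\beta(k)\to0$ exactly when $\rho$ is a MAR. Finally, the ergodic theorem gives $n^{-1}\sum_{k\le n}Q_k(A\times B)\to Q_\infty(A\times B)$ for every measurable rectangle. Hence $Q_\infty$ is the only possible limit. $\square$

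A different criterion is proposed in [1, Theorem 3], for MARs whose components share a mixing rate:

$$\lim_{k\to\infty}\lim_{n\to\infty}\mathbf E\Big[\sup_l\sup_{B\in\sigma(X_{k+l}^\infty)}\rho(B\mid X_{-n}^l)-\rho(B\mid X_{-n}^0)\Big]=0 .$$

We do not use it, because as stated it fails in both directions. An irrational rotation satisfies it, since $X_0$ determines the whole path, yet is ergodic and not absolutely regular. Tosses of a coin with uniformly distributed bias violate it. Indeed, let $B$ say that the limiting frequency lies in a short rational interval containing the bias. The first probability tends to 1 with $l$, and the second shrinks with the interval, so the expectation is always 1.

## 3 A Hardy Inequality for Markov Chains

By Proposition 1, we need to deduce convergence of a sequence from the size of its increments. For a general sequence, $\sum k\,\eta(k)^2<\infty$ is too weak. It makes the distances between times $2^j$ and $2^{j+1}$ square-summable, but not summable. The gap laws, however, are the marginals of a Markov chain, and for a Markov chain the changes on different time scales behave as if they were orthogonal.

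**Theorem 1.** *Let $\nu_1,\nu_2,\dots$ be the marginal laws of a time-homogeneous Markov chain on any measurable space, and put*

$$S_n^2=\sum_{k\ge n}k\,H(\nu_k,\nu_{k+1})^2 .$$

*If $S_1<\infty$, then $\nu_k$ converges in total variation to an invariant probability measure $\nu_\infty$, and $\|\nu_n-\nu_\infty\|\le40\,S_n$ for every $n$.*

No irreducibility is assumed, and the existence of an invariant measure is part of the conclusion. The lazy simple random walk on $\mathbb Z$, whose increments have order $1/k$, just fails the hypothesis.

The proof follows the averages of a test function over longer and longer blocks. We bound the change in their expectation, at each scale, by a Hellinger distance times the oscillation of the averages at that scale. Under an invariant measure, the squared oscillations have a bounded sum by the parallelogram law, as in [12]. Here the same calculation leaves an error at every scale. A linear extrapolation cancels the leading part of that error, and the rest can be absorbed.

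**Lemma 1.** *Let $U$ be a measurable map of a space into itself, and let $P_1,P_2,\dots$ be probability measures with $P_{k+1}=P_k\circ U^{-1}$. Put $h_j=H(P_{2^j},P_{2^{j+1}})$, and suppose $h^2=\sum_{j\ge0}h_j^2<\infty$. Then the signed measures*

$$R_j=2^{-j}\sum_{t=0}^{2^j-1}\Big(\tfrac52P_{2^j+t}-\tfrac32P_{2^{j+1}+t}\Big)$$

*converge in total variation to a $U$-invariant signed measure $R$, and $\|P_1-R\|\le24h+594h^2$.*

*Proof:* Fix $f$ with $|f|\le1/2$, and define

$$f_j=2^{-j}\sum_{t=0}^{2^j-1}f\circ U^t,\qquad \Lambda_j=\tfrac52P_{2^j}-\tfrac32P_{2^{j+1}},$$

so that $R_jf=\Lambda_jf_j$.

*One scale.* Fix $j$, let $N=2^j$, and write $\psi'=\psi\circ U^N$. Then $f_{j+1}=(f_j+f_j')/2$. Put

$$D_j=f_j'-f_j,\qquad d_j^2=\max_{1\le i\le4}P_{iN}(D_j^2).$$

By Cauchy–Schwarz, $|P\psi-Q\psi|\le H(P,Q)\big(\sqrt{P\psi^2}+\sqrt{Q\psi^2}\big)$. Pushing forward by $U^{(i-1)N}$ shows that $H(P_{iN},P_{(i+1)N})\le h_j$ for $i\ge1$. Hence

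$$|(P_{(i+1)N}-P_{iN})\psi|\le2h_jd_j\qquad\text{whenever }|\psi|\le|D_j|\text{ and }i\in\{1,2,3\}.\tag{1}$$

For every bounded $\psi$,

$$\Lambda_{j+1}\Big(\frac{\psi+\psi'}2\Big)-\Lambda_j\psi=-\tfrac52\delta_1-\tfrac94\delta_2-\tfrac34\delta_3,\qquad \delta_i=(P_{(i+1)N}-P_{iN})(\psi'-\psi).\tag{2}$$

To check this, put $x_i=P_{iN}\psi$. Then $\delta_i=x_{i+2}-2x_{i+1}+x_i$, and both sides equal

$$-\tfrac52x_1+\tfrac{11}4x_2+\tfrac54x_3-\tfrac34x_4-\tfrac34x_5 .$$

By (1), the right side of (2) is at most $11h_jd_j$ in absolute value whenever $|\psi'-\psi|\le|D_j|$. Taking $\psi=f_j$ gives

$$|R_{j+1}f-R_jf|\le11h_jd_j.\tag{3}$$

*Summing the oscillations.* We may also take $\psi=f_j^2$, because $|f_j+f_j'|\le1$. The parallelogram law $f_{j+1}^2=\frac12\big(f_j^2+(f_j')^2\big)-\frac14D_j^2$ then gives

$$\tfrac14\Lambda_{j+1}(D_j^2)\le\Lambda_j(f_j^2)-\Lambda_{j+1}(f_{j+1}^2)+11h_jd_j .$$

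Let $z_i=P_{iN}(D_j^2)$. Since $D_j^2\le|D_j|$, (1) shows that consecutive terms of $z_1,\dots,z_4$ differ by at most $2h_jd_j$. Therefore

$$\Lambda_{j+1}(D_j^2)=z_2-\tfrac32(z_4-z_2)\ge d_j^2-10h_jd_j .$$

Combining the last two displays,

$$d_j^2\le4\big(\Lambda_j(f_j^2)-\Lambda_{j+1}(f_{j+1}^2)\big)+54h_jd_j .$$

Every $\Lambda_j(f_j^2)$ lies in $[-3/8,5/8]$. Summing over $j<J$ and using Cauchy–Schwarz, we find that $y=(\sum_{j<J}d_j^2)^{1/2}$ satisfies $y^2\le4+54hy$. Thus

$$\Big(\sum_{j\ge0}d_j^2\Big)^{1/2}\le2+54h .\tag{4}$$

*Conclusion.* The bound (4) does not depend on $f$. Together with (3), it gives

$$\|R_{J'}-R_J\|\le11(2+54h)\Big(\sum_{j\ge J}h_j^2\Big)^{1/2}\qquad(J'>J).$$

So $R_j$ converges to some $R$, with $\|R-R_0\|\le22h+594h^2$. Also $\|P_1-R_0\|=\frac32\|P_1-P_2\|\le\frac32h$, which gives the stated bound. Finally,

$$|R_j(f\circ U)-R_jf|=2^{-j}\big|\Lambda_j(f\circ U^{2^j}-f)\big|\le4\cdot2^{-j},$$

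so $R$ is invariant. $\square$

*Proof of Theorem 1:* Replace $\nu_k$ by the law of the whole path from time $k$ onwards. This changes neither distance, and lets us assume $\nu_{k+1}=\nu_k\circ T^{-1}$ for a map $T$, the shift.

Fix $n$, and take $U=T^n$ and $P_i=\nu_{in}$. The triangle and Cauchy–Schwarz inequalities give

$$H(\nu_m,\nu_{m'})^2\le\sum_{k=m}^{m'-1}k\,H(\nu_k,\nu_{k+1})^2\qquad(m\le m'\le2m).\tag{5}$$

Hence $h\le S_n$. Lemma 1 supplies a $T^n$-invariant $R^{(n)}$ within $24S_n+594S_n^2$ of $\nu_n$. By invariance, it is within the same distance of every $\nu_{in}$. By (5), each $\nu_k$ with $k\ge n$ is within $S_n$ of some $\nu_{in}$. Since $S_n\to0$, the sequence $\nu_k$ is Cauchy, and its limit $\nu_\infty$ is invariant.

The formula for $R_j$ now shows that $R^{(n)}=\nu_\infty$. Thus $\|\nu_n-\nu_\infty\|\le\min\{1,\,24S_n+594S_n^2\}\le40S_n$. $\square$

Applying this to the gap laws, and using Proposition 1, gives the following.

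**Corollary 1.** *A stationary process with $\sum_kk\,\eta(k)^2<\infty$ is a MAR, and*

$$\bar\beta(n)\le40\Big(\sum_{k\ge n}k\,\eta(k)^2\Big)^{1/2}.$$

The left side concerns the components, while the right side can be computed without decomposing the process. Since $\bar\beta(1)=0$ means that almost every component is IID, the case $n=1$ is a stable form of Ryll-Nardzewski's theorem.

## 4 The Threshold for Absolute Regularity

One might hope to do better by assuming ergodicity, a small alphabet, or a stronger notion of closeness between gap laws. None of these assumptions moves the threshold.

**Theorem 2.** *For a non-increasing sequence $\tilde\eta(k)\ge0$, the following are equivalent.*

*(a) $\sum_kk\,\tilde\eta(k)^2<\infty$.*

*(b) Every stationary process with $\eta\le\tilde\eta$ is a MAR.*

*(c) Every ergodic binary process with $\eta\le\tilde\eta$ is absolutely regular.*

*(d) Every ergodic process on a countable alphabet satisfying $e^{-\tilde\eta(k)}Q_k\le Q_{k+1}\le e^{\tilde\eta(k)}Q_k$ for all $k$ is absolutely regular.*

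*When (a) fails, the counterexamples to (c) and (d) can be taken to have $\beta(n)=1$ for all $n$. Whether or not (a) holds, there is an ergodic Gaussian process with $\eta\le\tilde\eta$ and*

$$\beta(n)\ge c\min\Big\{1,\Big(\sum_{k\ge8n}k\,\tilde\eta(k)^2\Big)^{1/2}\Big\}\qquad\text{for all }n.\tag{6}$$

Both constructions place a weak dependence, of strength $a_j$, on each time scale $2^j$. One extra step disturbs it by only about $a_j/2^j$, but the evidence against independence accumulates as $\sum a_j^2$. The first construction is guided by the Gaussian theory in [10]. The second uses the familiar device of stacking independent processes with separated time scales (see [14]).

*Proof:* Corollary 1 gives (a)$\Rightarrow$(b). An ergodic MAR is absolutely regular, so (b)$\Rightarrow$(c). The hypothesis in (d) implies $\eta(k)^2\le2(1-e^{-\tilde\eta(k)/2})^2\le\tilde\eta(k)^2$, so (b)$\Rightarrow$(d).

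For the constructions, put

$$N_j=2^j,\qquad e_j=\min\{1/N_j,\ \tilde\eta(4N_j)\}\qquad(j\ge0).$$

The $e_j$ decrease to zero. Since $\sum_{4N\le k<8N}k\,\tilde\eta(k)^2\le32N^2\tilde\eta(4N)^2$,

$$\sum_{j\ge J}(N_je_j)^2\ge\min\Big\{1,\ \frac1{32}\sum_{k\ge4N_J}k\,\tilde\eta(k)^2\Big\}.\tag{7}$$

If (a) fails, every tail on the left is at least 1, so $\sum_j(N_je_j)^2=\infty$.

**A Gaussian process.** Let

$$a_j=\frac{N_j}{100}\sqrt{e_j^2-e_{j+1}^2}\le\frac1{100}.$$

Writing $e_j^2$ as a telescoping sum and exchanging the order of summation gives

$$\sum_{j\ge J}a_j^2\ge\tfrac34\cdot10^{-4}\sum_{j\ge J}(N_je_j)^2.\tag{8}$$

Choose signs $\sigma_j$, each opposite to the preceding partial sum, so that all partial sums of $\sum\sigma_ja_j$ lie in $[-1/100,1/100]$. The tent

$$t_j(l)=\frac1{N_j}\Big(1-\frac{|l-3N_j|}{N_j}\Big)_+$$

is a probability vector supported on $2N_j<l<4N_j$. Set $r(0)=1$, and $r(\pm l)=\sum_j\sigma_ja_jt_j(l)$ for $l\ge1$.

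We first check that $r$ is a covariance. For $0<\omega\le\pi$, the cosine transform

$$\hat t_j(\omega)=\sum_lt_j(l)\cos l\omega=\cos(3N_j\omega)\Big(\frac{\sin(N_j\omega/2)}{N_j\sin(\omega/2)}\Big)^2$$

satisfies $|1-\hat t_j(\omega)|\le8(N_j\omega)^2$ and $|\hat t_j(\omega)|\le\pi^2/(N_j\omega)^2$. Using the first bound when $N_j\omega\le1$ and the second otherwise, we get for every $J$

$$\Big|2\sum_{j\le J}\sigma_ja_j\hat t_j(\omega)\Big|\le\frac2{100}\Big(1+\frac{32}3+\frac{4\pi^2}3\Big)<\frac12 .$$

Any finite matrix $(r(s-t))$ involves only finitely many tents, so its eigenvalues lie in $[1/2,3/2]$. Let $G$ be the centered Gaussian process with covariance $r$. Since $r(l)\to0$, it is mixing in the sense of ergodic theory.

*Insertion costs.* Let $\Sigma_k$ be the covariance matrix of $(G_{-m+1}^0,G_k^{k+m-1})$. The eigenvalues $\lambda_i$ of $\Sigma_k^{-1/2}\Sigma_{k+1}\Sigma_k^{-1/2}$ are at least $1/3$. The relative entropy of $\mathcal N(0,\Sigma_{k+1})$ with respect to $\mathcal N(0,\Sigma_k)$ is therefore

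$$\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\le\tfrac32\sum_i(\lambda_i-1)^2\le6\|\Sigma_{k+1}-\Sigma_k\|_F^2,$$

where $\|\cdot\|_F$ is the Frobenius norm. At most $l$ past–future pairs lie at distance $l$, and $|r(l+1)-r(l)|=a_j/N_j^2$ for $2N_j\le l<4N_j$. Thus

$$\|\Sigma_{k+1}-\Sigma_k\|_F^2\le2\sum_{l\ge k}l\,(r(l+1)-r(l))^2\le16\sum_{j:\,4N_j>k}\frac{a_j^2}{N_j^2}\le16\cdot10^{-4}\,\tilde\eta(k)^2,$$

because the last sum telescopes. Letting $m\to\infty$ gives $\eta\le\tilde\eta$.

*Dependence.* Fix $n$. Let $B_{st}=r(t-s)$ for $-m<s\le0$ and $n\le t<n+m$, and put $b=\|B\|_F$. Since $\sum_lt_j(l)^2\ge1/(2N_j)$,

$$\lim_{m\to\infty}b^2=\sum_{l\ge n}(l-n+1)\,r(l)^2\ge\tfrac12\sum_{j:\,N_j\ge n}a_j^2.\tag{9}$$

By [15, Theorem 1.1], centered Gaussian laws with positive definite covariances $\Sigma,\Sigma'$ are at total variation distance at least

$$\tfrac1{100}\min\big\{1,\ \|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\big\}.$$

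Take $\Sigma'=\Sigma_n$, and let $\Sigma$ be its block-diagonal part. This gives $\beta(n)\ge c\min\{1,b\}$, and (6) follows from (7)–(9).

**A binary process.** Suppose (a) fails, so that $b\to\infty$ as $m\to\infty$. Given $G$, draw independent signs $Y_t$ with means $\sin G_t$. The gap laws of $Y$ are images of those of $G$ under a single kernel, so $Y$ also has $\eta\le\tilde\eta$. It is ergodic, being a factor of the product of $G$ with an IID sequence.

We distinguish $Q_n$ from the product of its marginals using

$$W=\sum_{s,t}B_{st}Y_sY_t .$$

Under the product law, $\mathbf EW=0$. Under $Q_n$ we have $\mathbf E\,Y_sY_t=e^{-1}\sinh r(t-s)$, so $\mathbf EW\ge b^2/e$.

Under either law, the underlying Gaussian vector has covariance at most $\frac32I$. The Gaussian Poincaré inequality [16, ch. 3] then reads $\operatorname{Var}F(G)\le\frac32\mathbf E|\nabla F(G)|^2$. For any coefficient vector $w$ it gives

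$$\mathbf E\Big(\sum_tw_t\sin G_t\Big)^2\le\tfrac32|w|^2,\qquad\text{and hence}\qquad\mathbf E\Big(\sum_tw_tY_t\Big)^2\le\tfrac52|w|^2 .$$

Apply it again to $\mathbf E[W\mid G]=\sum B_{st}\sin G_s\sin G_t$, using the first of these bounds on the rows and columns of $B$. This gives $\operatorname{Var}\mathbf E[W\mid G]\le\frac92b^2$. Moreover,

$$W-\mathbf E[W\mid G]=\sum_{s,t}B_{st}(Y_s-\sin G_s)Y_t+\sum_{s,t}B_{st}\sin G_s\,(Y_t-\sin G_t).$$

By conditional independence, the two sums are orthogonal, with second moments at most $\frac52b^2$ and $\frac32b^2$. So $\operatorname{Var}W\le9b^2$ under both laws. By Chebyshev's inequality, comparing $W$ with $b^2/(2e)$ distinguishes them with error probabilities $O(b^{-2})$. Hence $\beta(n)=1$ for every $n$, and (c) fails.

**Bounded likelihood ratios.** Again suppose (a) fails. We first describe a building block with parameters $N\ge2$ and $0\le\alpha\le1/2$. Let $\phi(g)=(1-g/(4N))_+$.

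Mark each time independently with probability $1/N$, and give every mark an incoming and an outgoing sign. Given the marks, the outgoing sign $o$ of one mark and the incoming sign $\iota$ of the next, at distance $g$, have joint probabilities $\frac14(1+\alpha\phi(g)\,o\iota)$. These pairs are independent for different intervals. The process displays the two signs at marked times, and a blank elsewhere.

Let $-u$ be the last marked time in the past, with outgoing sign $o$. Let $k+v$ be the first marked time in the future, with incoming sign $\iota$. Each sign of a pair is uniform on its own, so past and future interact only when none of the $k-1$ times between them is marked. The density of $Q_k$ with respect to the product of its marginals is therefore

$$q_k=1+\alpha(1-1/N)^{k-1}\phi(u+k+v)\,o\iota .$$

Since $q_k\ge1/2$ and $|q_{k+1}-q_k|\le2\alpha/N$, we have $|\log(q_{k+1}/q_k)|\le4\alpha/N$. For $k\ge4N$ we have $q_k=1$, so the block is finitely dependent.

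If $n\le N$, then with probability at least $(1-1/e)^2$ both $u$ and $v$ are less than $N$. In that case $|q_n-1|\ge\alpha/(4e)$. The squared Hellinger distance between $Q_n$ and the product law is thus at least $c\alpha^2$.

Now run independent blocks side by side, with parameters $N_j$ and $\alpha_j=N_j(e_j-e_{j+1})/4$ for $j\ge1$. Almost surely only finitely many blocks are marked at each time, so the alphabet is countable. Every finite collection of blocks is finitely dependent, so the whole process is ergodic. Its logarithmic likelihood ratio at lag $k$ is bounded in absolute value by

$$\sum_{j:\,4N_j>k}(e_j-e_{j+1})\le\tilde\eta(k).$$

Finally, $N_je_j=4\sum_{i\ge j}2^{j-i}\alpha_i$. Convolution with a summable sequence preserves $\ell^2$, so (7) forces $\sum\alpha_j^2=\infty$. For each $n$, then, $Q_n$ and the product of its marginals are infinite product measures whose factors have a divergent sum of squared Hellinger distances. Such measures are mutually singular, by Kakutani's theorem [17]. Hence $\beta(n)=1$, and (d) fails. $\square$

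## 5 Predictive PAC

Let $\mathcal F$ be a class of indicator functions with VC dimension at most $V$, where $V\ge1$. We take $\mathcal F$ countable to avoid questions of measurability. With $\mathcal I$ the invariant $\sigma$-field, put

$$\Gamma_n=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{t=1}^nf(X_t)-\mathbf E[f(X_1)\mid\mathcal I]\Big| .$$

A family of processes admits distribution-free predictive PAC learning, in the sense of [1], when $\Gamma_n\to0$ in probability uniformly over the family. Corollary 1 of [1] establishes this for the family with $\eta\equiv0$. Their argument of conditioning on the component carries it up to our threshold.

**Corollary 2.** *Every stationary process with $\eta\le\tilde\eta$ satisfies, for all integers $1\le a\le n$,*

$$\mathbf E\,\Gamma_n\le C\sqrt{\frac{Va}n}+40\Big(\sum_{k\ge a}k\,\tilde\eta(k)^2\Big)^{1/2}.$$

*If $\sum_kk\,\tilde\eta(k)^2<\infty$, these processes admit distribution-free predictive PAC learning of $\mathcal F$.*

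*Proof:* Condition on the component $\mu$, and split the times $1,\dots,n$ into residue classes modulo $a$. Each class has at least $n/(2a)$ members. By Berbee's lemma [7; 18, ch. 5], the observations in one class can be coupled to an IID sample with the same marginal so that each observation differs from its partner with probability at most $\beta_\mu(a)$.

An IID sample of size $m$ has expected uniform deviation at most $C\sqrt{V/m}$ [16, ch. 13]. Averaging over the classes gives $\mathbf E_\mu\Gamma_n\le C\sqrt{Va/n}+\beta_\mu(a)$. Integrate over $\mu$ and apply Corollary 1. For the last claim, take $a=\lfloor\sqrt n\rfloor$. $\square$

The converse needs its own example, since failure of absolute regularity does not by itself prevent learning. The example also explains our use of Hellinger distance. If insertion costs are measured in total variation, Proposition 1 and the triangle inequality give $\bar\beta(n)\le\sum_{k\ge n}\|Q_k-Q_{k+1}\|$. So summable costs suffice for both decomposition and learning. In that metric, summability cannot be relaxed.

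Call a positive sequence $\tilde\eta$ *regular* if $k^{3/4}\tilde\eta(k)$ is non-increasing and $k^2\tilde\eta(k)$ is non-decreasing. This includes every positive multiple of $k^{-1}(1+\log k)^{-\gamma}$ with $0\le\gamma\le1$.

**Theorem 3.** *Let $\tilde\eta$ be regular, and let $\mathcal F$ consist of the single function $\mathbf 1\{x=1\}$ on $\{-1,1\}$.*

*(i) Suppose $\sum_kk\,\tilde\eta(k)^2=\infty$. For every $n$, some finite mixture of two-state Markov chains has $\eta\le\tilde\eta$ and $\mathbb P(\Gamma_n=1/2)\ge9/10$.*

*(ii) Suppose $\sum_k\tilde\eta(k)=\infty$. Then the same holds with the constraint $\eta\le\tilde\eta$ replaced by $\|Q_k-Q_{k+1}\|\le\tilde\eta(k)$ for all $k$. Moreover, some stationary process obeying this constraint is not a MAR.*

*Proof:* For $j\ge1$, let $\mu_j$ be the stationary chain on $\{-1,1\}$ that changes sign with probability $1/(2N_j)$, and put $\theta_j=1-1/N_j$. Its $k$th gap law has density $1+\theta_j^kxy$ with respect to the product of its marginals, where $x$ is the last past symbol and $y$ the first future symbol. Thus $\beta_{\mu_j}(k)=\theta_j^k/2$ and $\|Q_k-Q_{k+1}\|=\theta_j^k/(2N_j)$. The $\chi^2$ bound gives

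$$H(Q_k,Q_{k+1})^2\le\frac{\theta_j^{2k}}{N_j^2(1-\theta_j^{2k})}\le\frac1{N_j^2(e^{2k/N_j}-1)}\le\frac{e^{-k/N_j}}{2kN_j}.$$

We treat both parts together. In (i), let $p=2$ and let $\Delta_j(k)$ be this squared Hellinger distance. In (ii), let $p=1$ and let $\Delta_j(k)$ be the total variation distance. With $x_j=k/N_j$, we have $\Delta_j(k)\le k^{-p}x_je^{-x_j}$ in both cases. Regularity gives

$$N_j\tilde\eta(N_j)\le k\,\tilde\eta(k)\max\{x_j^{-1/4},x_j\}.$$

The weights $w_j=c\,(N_j\tilde\eta(N_j))^p$ therefore satisfy

$$\sum_jw_j\Delta_j(k)\le c\,\tilde\eta(k)^p\sum_j\max\{x_j^{1/2},x_j^3\}e^{-x_j}\le\tilde\eta(k)^p\tag{10}$$

for a small absolute $c$, because the $x_j$ form a geometric progression of ratio $1/2$. By Cauchy condensation, the divergence hypothesis says that $\sum_jw_j=\infty$.

We can thus choose a finitely supported probability vector $v$ on $\{j:N_j\ge5n\}$ with $v_j\le w_j$. Total variation and $H^2$ are jointly convex, so by (10) the mixture $\sum_jv_j\mu_j$ obeys the required constraint. With probability at least $9/10$ its first $n$ symbols are all equal, whereas every component has long-run frequency $1/2$. This proves the claims about $\Gamma_n$.

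For the last claim, choose infinitely many probability vectors dominated by $w$, with disjoint finite supports, and run the corresponding mixtures independently side by side. Total variation is subadditive over independent products, so (10) still gives the constraint. Each ergodic component is a product $\bigotimes_i\mu_{j_i}$ with $j_i\to\infty$. It has $\beta(k)\ge\sup_i\theta_{j_i}^k/2=1/2$ for every $k$, and so is not absolutely regular. $\square$

Replacing the empirical mean by another estimator would not help. The two constant sequences have zero insertion cost and long-run frequencies 0 and 1. With probability at least $9/10$, the mixtures above produce the same $n$ observations as one of them.

## 6 Discussion and future work

Exchangeability can be relaxed exactly as far as $\sum_kk\,\eta(k)^2<\infty$ while still forcing a decomposition into absolutely regular processes. Among regular rates, the same condition marks the limit of distribution-free predictive PAC learning. These are statements about rates, and an individual MAR need not satisfy the series condition. The criterion for an individual process is Proposition 1.

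Several questions remain. We proved the learning converse only for regular sequences, and do not know the threshold for sequences with long flat stretches and abrupt drops. Our binary example controls insertion costs in relative entropy, while the example with uniformly bounded likelihood ratios uses a countable alphabet. It would be interesting to know whether a binary process can have bounded likelihood ratios at every divergent rate. Finally, the constant 40 in Theorem 1 is surely not optimal, and we do not know the best one.
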